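# Opportunistic Spectrum Access with Many Heterogeneous Users: Near-Proportional Fairness from Stochastic Learning Automata with a Fixed Step Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study channel selection by stochastic learning automata (SLA) with a constant step size $b$, when users differ in both their rates and their access probabilities. Such a game need not have a potential. We assume $M$ channels, idle probabilities, mean rates and access weights in $[\kappa,1]$, and a contention overhead that does not depend on the number of contenders. For every number of users $N\ge C/b$, the algorithm settles on a profile whose expected loss against the best centralized proportionally fair schedule is at most $Cb^{\alpha}$. Here $C$ and $\alpha>0$ depend only on $M$ and $\kappa$. A loss of order $b$ can occur. For identical users, as $b\to0$ with $bN\ge\ln^3(1/b)$, the error in the final channel shares is $O(e^{-c/b}+N^{-1/2})$ in probability. If, in addition, every successful transmission earns reward one, we determine the error sharply. It is Gaussian with scale $\sqrt{b/(2N)}$ when $\limsup b\ln N<2$. It is $e^{-(1+o(1))/b}$ when $\liminf b\ln N>2$ and the idle probabilities are not all equal.**

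***Index Terms*—Opportunistic spectrum access, stochastic learning automata, proportional fairness, Fisher market, constant step size.**

## I. INTRODUCTION

Secondary users in an opportunistic spectrum access (OSA) system have to spread themselves over licensed channels whose statistics they do not know. Xu, Wang, Wu, Anpalagan and Yao [1] proposed that each user run a linear reward-inaction automaton on its own rewards. The rule needs no messages and no estimate of the number of users. Their analysis rests on an exact potential and on an ordinary differential equation (ODE) for vanishing step size.

Two questions remain. First, the ODE argument fixes the population and then sends the step size to zero. It does not show that one step size serves populations of unknown size, and it controls only bounded time intervals. Second, it uses the symmetry of the users. Unequal rates and unequal access probabilities are both left as future work in [1], and together they can destroy even an ordinal potential [2].

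This article treats both questions for large populations, without changing the update rule. The difficulty is that learning with a constant step size is irreversible. Once a channel's probability falls far below $b$, the user is unlikely ever to return to it, even if the other users later make it attractive. We show that the channel loads act as prices, and that these prices settle before many such mistakes are made. Under the assumptions of Section III, the contributions are as follows.

- For user-specific rates and access weights, and every $N\ge C/b$, the SLA comes within $O(b^\alpha)$ of the proportionally fair optimum in $N/b^2$ slots and stays there (Theorem 1). Most users are then close to a best response. The loss can be of order $b$ (Theorem 2).
- For identical users, with $b\to0$ and $bN\ge\ln^3(1/b)$, the dependence on $b$ becomes exponential (Theorem 3).
- With unit rewards as well, we find the law of the final error on both sides of a transition at $b=2/\ln N$ (Theorem 4). On both sides, fairness is asymptotically perfect, while an exact Nash equilibrium (NE) has vanishing probability.

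Section II reviews earlier work and Section III gives the model. Section IV relates the game to a market, and Section V analyzes the algorithm. Sections VI and VII discuss the results and conclude. The longer proofs are in the appendices.

## II. RELATED WORK

The ODE method for games of automata is developed in [3], and the link to replicator dynamics in [4]. It is applied to ordinal potential games of spectrum access in [5]. Absorption with a constant step size is classical [6], and the probability of absorption in the wrong action is studied for one learner in [7]. Related rules are analyzed for congestion games in [8], [9], and with perturbations in [10]. These analyses concern a fixed game. Our step size stays fixed as the population grows, and our conclusions cover the infinite horizon.

Reinforcement learning in market entry games is known to sort players into pure strategies [11]. Continuum descriptions of learning populations appear in [12], [13], and the latter exhibits fast aggregate learning followed by slow sorting. That separation of time scales underlies our Theorems 3 and 4. Large OSA populations are studied with other update rules in [14]. Heterogeneous proportional sharing is treated in [15] by a trial-and-error rule that uses $N$. To our knowledge, none of these works bounds the final outcome of constant-step SLA uniformly in $N$.

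Proportional fairness is a standard objective for user association [16], and its optimum is a Fisher market equilibrium [17]. We borrow two tools from that literature. Our function $G$ is the optimality gap of Shmyrev's program [18]. The entropy in Appendix C is a reweighted form of the one used for proportional response dynamics [19], [20]. Those dynamics are deterministic and use exact payoffs. The additional ingredients here are a bound on cumulative price errors, which prevents premature lock-in, and a supermartingale that controls all later noise.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System model

There are $N$ users and $M\ge2$ channels. Slots are independent given the users' choices. In each slot:

1. User $n$ selects a channel $a_n$.
2. Channel $m$ is idle with probability $\theta_m$, independently of the other channels.
3. On each idle channel with contenders, one winner is drawn with probability proportional to its *access weight* $w_n$.
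4. If user $n$ wins channel $m$, it receives a reward $r_n\in[0,1]$. The law of this reward depends only on $(n,m)$ and has mean $R_{nm}$. All other users receive zero.

In the mini-slot contention of [1], a user with access probability $p$ has weight proportional to $p/(1-p)$. Item 4 allows fading and any overhead that does not depend on the contenders. With equal weights and $r_n=R_m$, this is the model of [1] with negligible overhead.

We assume $\theta_m,w_n,R_{nm}\in[\kappa,1]$ for some $\kappa>0$. Throughout, $c$, $C$ and $O(\cdot)$ denote positive constants and bounds that depend only on $M$ and $\kappa$. The Euclidean norm is $|\cdot|$.

### B. Problem formulation

Let $\mathbf P=(p_1,\dots,p_N)$ be a mixed profile, and put

$$W=\sum_n w_n,\qquad \omega_n=\frac{w_n}{W},\qquad x_m=\sum_n\omega_np_{nm},\qquad v_{nm}=\theta_mR_{nm}w_n .$$

We call $x_m$ the *share* of channel $m$. Let $u_n(\mathbf P)$ be the expected reward of user $n$. At a pure profile with $a_n=m$, it equals $v_{nm}/(Wx_m)$.

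As a benchmark, consider a controller that knows all parameters. It gives user $n$ a fraction $t_{nm}\ge0$ of channel $m$, with $\sum_nt_{nm}\le1$, so that $U_n=\sum_m\theta_mR_{nm}t_{nm}$. Let $(U_n^*)$ maximize $\sum_n\omega_n\ln U_n$. The *loss* of a profile is

$$\mathcal L(\mathbf P)=\sum_n\omega_n\ln\frac{U_n^*}{u_n(\mathbf P)}\ \ge0 .$$

Thus no schedule improves the weighted geometric mean of the throughputs by a factor above $e^{\mathcal L}$. The problem is to bound the loss of the learning algorithm independently of $N$.

## IV. CHANNEL SELECTION AS A MARKET

### A. Market model

The optimality conditions of the benchmark [17] give positive prices $\pi_m$ summing to one, and probability vectors $z_n$, with the following properties. Define

$$\lambda_n=\max_m\frac{v_{nm}}{\pi_m},\qquad \rho_{nm}=\frac{v_{nm}}{\lambda_n\pi_m}\le1 .$$

Then

$$\sum_n\omega_nz_{nm}=\pi_m,\qquad z_{nm}>0\Rightarrow\rho_{nm}=1,\qquad U_n^*=\lambda_n/W. \tag{1}$$

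Apply (1) to a user with $z_{nk}>0$, where $\pi_k\ge1/M$. This gives $\pi_m\ge\pi_0:=\kappa^2/M$ for every $m$. Hence $\kappa^3\le\lambda_n\le1/\pi_0$ and $\rho_{nm}\ge c$. Define

$$G(\mathbf P)=\sum_{n,m}\omega_np_{nm}\ln\frac1{\rho_{nm}}+\sum_mx_m\ln\frac{x_m}{\pi_m}.$$

By Pinsker's inequality, $\frac12\|x-\pi\|_1^2\le G\le C$. In particular, $G<c_0:=\pi_0^2/8$ implies $x_m\ge\pi_m/2$ for all $m$.

### B. Analysis of the loss

**Proposition 1.** *We always have $\mathcal L\le G+M/W$, and $\mathcal L=G$ at pure profiles. At a pure profile with $G<c_0$, the following holds outside a set of users of total $\omega$-weight at most $\sqrt G$: we have $u_n=(1+O(\sqrt G))U_n^*$, and no unilateral deviation multiplies $u_n$ by more than $1+C\sqrt G$.*

*Proof:* Given $a_n=m$, the total weight on channel $m$ has mean at most $Wx_m+1$. By Jensen's inequality,

$$\ln u_n\ge\sum_mp_{nm}\ln\frac{v_{nm}}{Wx_m+1}.$$

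Summing and using $x_m\ln(1+1/(Wx_m))\le1/W$ gives the first claim.

At a pure profile with $a_n=m$, we have $u_n/U_n^*=\rho_{nm}\pi_m/x_m$, so $\mathcal L=G$. If $G<c_0$, then $x_k/\pi_k=1+O(\sqrt G)$ for all $k$. A deviation to $k$ yields at most $v_{nk}/(Wx_k)\le U_n^*\pi_k/x_k$. Finally, by Markov's inequality, the users with $\ln(1/\rho_{na_n})>\sqrt G$ have weight at most $\sqrt G$. ∎

## V. STOCHASTIC LEARNING WITH A FIXED STEP SIZE

### A. Algorithm description

We use the update rule of [1] and let it run without a stopping test. Let $e_m$ be the $m$th unit vector, and fix $0<b<1$.

---
**Algorithm 1: SLA channel selection**

1. Set $p_{nm}(0)=1/M$ for all $n$ and $m$.
2. In slot $j$, each user independently draws $a_n$ from $p_n(j)$ and observes its reward $r_n$.
3. Each user sets $p_n(j+1)=p_n(j)+br_n\,(e_{a_n}-p_n(j))$.

---

**Proposition 2.** *Almost surely, the users eventually play one pure profile $a^\infty$ in every slot, and $\mathbf P(j)$ converges to it.*

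*Proof:* Refer to Appendix A. ∎

Write $\Delta$ for a one-slot increment and $\mathbf E_j$ for expectation given the past. Put

$$\delta=\frac bW,\qquad h_{nm}=W\,\mathbf E_j[r_n\mid a_n=m],\qquad g_{nm}=\frac{v_{nm}}{x_m}.$$

Let $\mathrm{Var}_n$ and $\mathrm{Cov}_n$ refer to a channel drawn from $p_n$, and define

$$H_n=1-|p_n|^2,\qquad H=\sum_n\omega_nH_n,\qquad V=\sum_n\omega_n\mathrm{Var}_n(h_n).$$

Thus $H$ measures how undecided the users are. We also fix two constants:

$$K_0=1+\kappa^{-3}\ln M,\qquad x_0=\tfrac13\pi_0e^{-K_0/\pi_0^2}.$$

**Lemma 1.** *If $\min_mx_m\ge x_0$, then $c\le h_{nm}\le C$, $h_{nm}=g_{nm}+O(1/N)$, and*

$$\mathbf E_j\Delta p_{nm}=\delta p_{nm}(h_{nm}-p_n\cdot h_n), \tag{2}$$

$$cb\delta H_n\le\mathbf E_j|\Delta p_n|^2\le Cb\delta H_n,\qquad \mathbf E_j|\Delta x|^2\le Cb\delta H/N. \tag{3}$$

*Proof:* Refer to Appendix A. ∎

### B. Convergence towards proportional fairness

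The proof has two parts. The first shows that progress, once made, is kept forever. The second shows that progress is made before the users lock in. Write $G_j=G(\mathbf P(j))$.

**Lemma 2.** *There is $C_0\ge1$, depending only on $M$ and $\kappa$, such that the following holds whenever $bN\ge C_0$. Let $\tau$ be a bounded stopping time, and let $\sigma$ be the first slot $j\ge\tau$ with $G_j\ge c_0$. Conditionally on the past at $\tau$, for every $\epsilon>0$,*

$$\Pr\Big\{\sup_{j\ge\tau}G_j\ge\epsilon\Big\}\le\frac{C(G_\tau+1/N)}{\epsilon},\qquad \mathbf E\,G(a^\infty)\le C(G_\tau+1/N), \tag{4}$$

$$\mathbf E\sum_{\tau\le j<\sigma}\delta V\le C(G_\tau+1/N),\qquad \mathbf E\sum_{\tau\le j<\sigma}\delta H\le\frac{C(G_\tau+b)}{b^2}. \tag{5}$$

*Proof:* Refer to Appendix B. ∎

**Lemma 3.** *Let $\alpha=\kappa^9/(80M^3)$. If $bN\ge1$, there is a stopping time $\tau\le Nb^{-1-\alpha}$ with $\mathbf EG_\tau\le Cb^\alpha$.*

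*Proof:* Refer to Appendix C. ∎

**Theorem 1.** *In the model of Section III, for every $b\in(0,1)$, every $N\ge C_0/b$ and every $\epsilon>0$,*

$$\mathbf E\,\mathcal L(a^\infty)\le Cb^\alpha,\qquad \Pr\Big\{\sup_{j\ge N/b^2}\mathcal L(\mathbf P(j))\ge\epsilon\Big\}\le\frac{Cb^\alpha}{\epsilon}.$$

*Proof:* Apply (4) at the stopping time of Lemma 3, and use Proposition 1 with $1/N\le b\le b^\alpha$. The second bound is trivial when $\epsilon\le2M/W$. Otherwise $\mathcal L\ge\epsilon$ implies $G\ge\epsilon/2$. ∎

For heterogeneous users, the loss cannot decay faster than a power of $b$.

**Theorem 2.** *Let $M=2$ and $\kappa=1/2$. For every $b\in(0,1)$ and every even $N\ge C/b$, some instance has $\mathbf E\,\mathcal L(a^\infty)\ge cb$.*

*Proof:* Take $\theta_m=w_n=1$ and $s=\gamma b$, where $\gamma$ is a small constant. Half the users have rates $(1,e^{-s})$ and half have rates $(e^{-s},1)$. Then $\pi=(\frac12,\frac12)$.

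Let $\mu$ be the average probability that a user assigns to its worse channel. We have $G\ge s\mu$, $\mu(0)=\frac12$ and $G_0=s/2$. By (2), $|\mathbf E_j\Delta\mu|\le C\delta\sqrt{VH}$. Apply (5) with $\tau=0$, together with the Cauchy–Schwarz inequality. The expected total drift of $\mu$ before $\sigma$ is at most $C\sqrt{\gamma+1/(bN)}$.

For small $\gamma$ and large $bN$, this is at most $1/8$, and (4) gives $\Pr\{\sigma<\infty\}\le1/8$. Hence $\mathbf E\mu(a^\infty)\ge1/4$, and the expected loss is at least $s/4$. ∎

### C. Identical users

Now let $w_n=1$ and $R_{nm}=R_m$, as in [1]. Then $\pi_m$ is proportional to $\theta_mR_m$, and $\rho_{nm}=1$. Let $x^\infty$ be the vector of final shares. When $x^\infty$ is close to $\pi$, the proof of Proposition 1 shows that *every* user is within a factor $1+O(|x^\infty-\pi|)$ of its best response. When all channels are used, Jain's fairness index is

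$$J=\Big(\sum_m\pi_m^2/x_m^\infty\Big)^{-1}. \tag{6}$$

We fix $M$ and the channel parameters, and take any sequence of pairs $(b,N)$ with

$$b\to0,\qquad bN\ge\ln^3(1/b). \tag{7}$$

The symbols $O_P$ and $o_P$ denote bounds in probability along this sequence.

**Theorem 3.** *For identical users under (7), $|x^\infty-\pi|=O_P(e^{-c/b}+N^{-1/2})$.*

**Theorem 4.** *Suppose in addition that every winner receives reward one.*

*(a) If $\limsup b\ln N<2$, then in distribution*

$$\sqrt{2N/b}\,(x^\infty-\pi)\to\mathcal N\big(0,\operatorname{diag}\pi-\pi\pi^{\mathsf T}\big),\qquad \frac{2N}{b}(1-J)\to\chi^2_{M-1}.$$

*(b) If $\liminf b\ln N>2$ and the $\theta_m$ are not all equal, then in probability*

$$b\ln|x^\infty-\pi|\to-1,\qquad b\ln(1-J)\to-2 .$$

*In both cases, the probability that $a^\infty$ is a NE tends to zero.*

*Proof of Theorems 3 and 4:* Refer to Appendix D. ∎

## VI. DISCUSSION

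### A. Choice of the step size

Theorem 1 needs only a lower bound on the number of users. A step size chosen for a target accuracy remains valid however large the population is. The learning time is linear in $N$. This order is natural, because at most $M$ users update in a slot.

Theorem 4 quantifies the accuracy side of the tradeoff noted in [1, Remark 3]. The users have a limited supply of indecision with which to correct an imbalance, and it suffices to shrink that imbalance by a factor $e^{-(1+o(1))/b}$. The remaining fluctuation has $b/2$ times the covariance produced by independent choices from $\pi$. For the step size $b=0.15$ used in [1], $e^{-1/b}\approx1.3\times10^{-3}$. This figure only indicates a scale, since the theorem does not identify the prefactor.

### B. Scope of the results

The exponent $\alpha$ and the constants in Theorem 1 are far too conservative for numerical design. We do not know the best exponent, and Theorem 2 shows only that it is at most one when $M=2$ and $\kappa=1/2$. We make no claim for $bN<C_0$.

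The results also exclude the overhead formula of [1] with a fixed access probability. That formula becomes negative when many users contend, so it does not describe the large populations considered here.

## VII. CONCLUSION

We analyzed SLA channel selection with a constant step size over the infinite horizon. With parameters in a bounded range, contender-independent overhead and $N\ge C/b$, the algorithm approaches the centralized proportionally fair optimum. This holds with both kinds of heterogeneity left open in [1]. For identical users the dependence on $b$ is exponential, and for unit rewards we found the sharp error law away from $b\ln N=2$. The best exponent for heterogeneous users, and channel-dependent access weights, remain open.

## APPENDIX A
## PROOFS OF PROPOSITION 2 AND LEMMA 1

*Proposition 2.* Fix a slot, and let $l_n$ be a most likely channel of user $n$. Let $\hat{\mathbf E}$ refer to the process in which every user is forced to select $l_n$ from then on. In that process $1-p_{nl_n}$ never increases. Its mean contracts by a factor at most $1-b\kappa^3/N$ per slot, so it tends to zero almost surely.

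For $p\ge1/M$ we have $\ln p\ge-M(1-p)$. By Jensen's inequality, the real process makes these selections forever with probability

$$\hat{\mathbf E}\prod_{j,n}p_{nl_n}(j)\ge\exp\big(-MN^2/(b\kappa^3)\big).$$

The event in the proposition therefore has conditional probability bounded away from zero at every slot. By Lévy's zero-one law, it has probability one. ∎

*Lemma 1.* Given $a_n=m$, let $Y$ be the total weight on channel $m$. Then $h_{nm}=v_{nm}W\,\mathbf E[1/Y]$. The mean $\mu$ of $Y$ lies in $[Wx_m,Wx_m+1]$, and its variance is at most $N$. Also $Y\ge\kappa$, and Hoeffding's inequality gives $\Pr\{Y<\mu/2\}\le e^{-cN}$. Hence

$$\mathbf E\frac1Y=\frac1\mu+\frac1{\mu^2}\mathbf E\frac{(Y-\mu)^2}{Y}=\frac1\mu+O(N^{-2}).$$

Together with $\mathbf E[1/Y]\ge1/\mu$, this proves the claims about $h_{nm}$.

Equation (2) follows from the update rule. The quantity $W\mathbf E_j[r_n^2\mid a_n=m]$ lies between $\kappa h_{nm}$ and $h_{nm}$, and $\sum_mp_{nm}|e_m-p_n|^2=H_n$. This proves the first part of (3). At most $M$ users update in a slot, so $|\Delta x|^2\le M\sum_n\omega_n^2|\Delta p_n|^2$, which proves the second part. ∎

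## APPENDIX B
## PROOF OF LEMMA 2

Consider a slot with $G<c_0$. We use the identity

$$\mathrm{Cov}_n(f,f')=\tfrac12\sum_{m,k}p_{nm}p_{nk}(f_m-f_k)(f'_m-f'_k).$$

It implies $\mathrm{Var}_n(f)\le2H_n\max_mf_m^2$ and $\mathrm{Cov}_n(h_n,\ln h_n)\ge c\,\mathrm{Var}_n(h_n)$.

We have $\partial G/\partial p_{nm}=\omega_n(1+\ln\lambda_n-\ln g_{nm})$, and $G$ is nonlinear only through $x$. One slot changes $x$ by $O(1/N)$, so for large $C_0$ the shares stay above $\pi_0/4$. Taylor's formula and Lemma 1 give

$$\mathbf E_j\Delta G\le-\delta\sum_n\omega_n\mathrm{Cov}_n(h_n,\ln g_n)+Cb\delta H/N .$$

Since $\ln g_{nm}=\ln h_{nm}+O(1/N)$,

$$\mathrm{Cov}_n(h_n,\ln g_n)\ge c\,\mathrm{Var}_n(h_n)-\frac CN\sqrt{H_n\mathrm{Var}_n(h_n)}\ge\frac c2\mathrm{Var}_n(h_n)-\frac{C'H_n}{N^2}.$$

Using $1/N\le b$, we obtain

$$\mathbf E_j\Delta G\le\delta\,(-cV+CbH/N). \tag{8}$$

Next, $\Delta H_n=-2p_n\cdot\Delta p_n-|\Delta p_n|^2$, and $\mathbf E_j[p_n\cdot\Delta p_n]=\delta\,\mathrm{Cov}_n(p_n,h_n)$. Therefore

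$$\mathbf E_j\Delta H\le\delta\,(C\sqrt{VH}-cbH)\le\delta\,(C'V/b-c'bH). \tag{9}$$

Choose $C_1$ large and $c_1$ small, and then choose $C_0$ large. For $bN\ge C_0$, (8) and (9) give

$$\mathbf E_j\Delta(G+C_1H/N)\le-c\delta V,\qquad \mathbf E_j\Delta(G+c_1bH)\le-c\delta b^2H .$$

Both processes are nonnegative supermartingales from $\tau$ until $\sigma$, and $H\le1$. Summing their drifts proves (5).

The maximal inequality for the first process proves the probability bound in (4) for $\epsilon\le c_0$. The bound extends to larger $\epsilon$ because $G\le C$. For the expectation, use Fatou's lemma on $\{\sigma=\infty\}$, and use $G\le C$ on $\{\sigma<\infty\}$. ∎

## APPENDIX C
## PROOF OF LEMMA 3

Use continuous time, so that $p_n(t)$ denotes the vector in slot $\lfloor t/\delta\rfloor$. Let $t_0$ be the first time at which $\min_mx_m<x_0$. Put $F_m(p,g)=p_m(g_m-p\cdot g)$. For $t\le t_0$, define $\xi_n$ by

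$$p_n(t)=p_n(0)+\int_0^tF(p_n,g_n)\,ds+\xi_n(t).$$

For $T\ge1$, let $\epsilon_n=\sup_{t\le T\wedge t_0}|\xi_n(t)|$ and $\bar\epsilon=\sum_n\omega_n\epsilon_n$. By Lemma 1 and Doob's inequality,

$$\mathbf E\bar\epsilon\le C(\sqrt{bT}+T/N+\delta)\le CT\sqrt b. \tag{10}$$

We prove the following statement path by path.

**Claim.** *Let $A=4+18M^3/\kappa^9$. If $T\ge C$ and $\bar\epsilon\le T^{-A}$, then $t_0>T$ and $\int_0^TG\,dt\le C$.*

The claim implies the lemma. Take $T=b^{-\alpha}$. We may assume that $T$ is large, because otherwise $\tau=0$ works. Since $(A+1)\alpha\le1/4$, (10) shows that the hypothesis fails with probability at most $Cb^{1/4}$. Let $\tau$ be the first slot with $G\le C/T$, truncated at $\lfloor T/\delta\rfloor$. Then $\mathbf EG_\tau\le Cb^\alpha$.

To prove the claim, define

$$I_m(t)=\int_0^t\frac{\pi_m}{x_m}\,ds,\qquad q_{nm}(t)=\frac{e^{\lambda_n\rho_{nm}I_m(t)}}{\sum_ke^{\lambda_n\rho_{nk}I_k(t)}}.$$

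Then $\dot q_n=F(q_n,g_n)$. Thus $q_n$ is a noiseless learner facing the shares that actually occur.

Let $B=3/(\kappa^3\pi_0^2)$. Let $t_*$ be the minimum of $T$, $t_0$, and the first time at which $\max_mI_m-\min_mI_m=B\ln T$. We work on $[0,t_*]$ and show that only the first of these limits is reached.

*Step 1: The users follow the noiseless learners.* Fix a user, drop its index, and choose $l$ with $\rho_l=1$. Each $I_k$ is increasing and $\rho_k\le1$. Hence, for $s\le t\le t_*$,

$$\int_s^t(g_k-g_l)\le\lambda\big[(I_k-I_l)(t)-(I_k-I_l)(s)\big]\le\ln\Lambda,\qquad \Lambda:=T^{2B/\pi_0}. \tag{11}$$

In particular, $q_k/q_l\le\Lambda$.

Put $\tilde p=p-\xi$, whose coordinates sum to one, and put $o_k=\tilde p_k/\tilde p_l$. Suppose first that $T\Lambda^3\epsilon_n$ is below a small constant. As long as $\tilde p_l\ge1/(4M\Lambda)$,

$$\dot o_k=o_k(g_k-g_l)+O(\Lambda^2\epsilon_n).$$

Variation of constants and (11) give $|o_k-q_k/q_l|\le CT\Lambda^3\epsilon_n$. It follows that $\frac12\le\sum_ko_k\le2M\Lambda$. Thus $\tilde p_l=1/\sum_ko_k\ge1/(2M\Lambda)$, and the estimate persists up to $t_*$.

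Normalizing the $o_k$ gives $|p_n-q_n|\le CT\Lambda^3\epsilon_n$. If $T\Lambda^3\epsilon_n$ is not small, the same bound holds trivially with a larger $C$. Since $\Lambda^3=T^{A-4}$, for large $T$ we obtain

$$\sum_n\omega_n|p_n-q_n|\le T^{-2}\quad\text{on }[0,t_*]. \tag{12}$$

*Step 2: The total imbalance is bounded.* Define

$$K(t)=\sum_n\frac{\omega_n}{\lambda_n}\sum_mz_{nm}\ln\frac1{q_{nm}(t)}\ \ge0 .$$

Then $K(0)\le K_0-1$ and $\dot K=-\sum_n(\omega_n/\lambda_n)(z_n-q_n)\cdot g_n$. Replace $q_n$ by $p_n$ using (12), and substitute $g_{nm}/\lambda_n=\rho_{nm}\pi_m/x_m$. By (1), $\dot K=-D+O(T^{-2})$, where

$$D=\sum_m\frac{(\pi_m-x_m)^2}{x_m}+\sum_{n,m}\frac{\pi_m}{x_m}\,\omega_np_{nm}(1-\rho_{nm}).$$

We have $D\ge cG$. Indeed, $1-\rho_{nm}\ge c\ln(1/\rho_{nm})$, and the relative entropy in $G$ is at most $|x-\pi|^2/\pi_0$. For large $T$,

$$K(t)+\int_0^tD\,ds\le K_0\quad\text{on }[0,t_*]. \tag{13}$$

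Apply Jensen's inequality with weights $\omega_nz_{nm}/\pi_m$. By (13),

$$\sum_n\omega_nq_{nm}\ge\pi_me^{-K_0/\pi_0^2}\ge3x_0 .$$

Then (12) gives $x_m\ge2x_0$ on $[0,t_*]$. Hence $t_*<t_0$.

*Step 3: Cumulative price errors grow only logarithmically.* Let $Y_m(t)=\int_0^t(\pi_m-x_m)\,ds$. We have

$$\frac{\pi_m}{x_m}=1+\frac{\pi_m-x_m}{\pi_m}+\frac{(\pi_m-x_m)^2}{\pi_mx_m}.$$

Together with (13), this gives

$$0\le I_m-t-Y_m/\pi_m\le K_0/\pi_0. \tag{14}$$

For a set $S$ of channels, write $Y(S)=\sum_{m\in S}Y_m$, and similarly for other vectors. Put $\ell=(\ln T)/(\kappa^3\pi_0)$ and

$$\Psi(t)=\max_S\big\{Y(S)-\ell\,\pi(S)(1-\pi(S))\big\}.$$

Suppose that a nonempty proper set $S$ attains the maximum, and take $m\in S$ and $k\notin S$. Comparing $S$ with $S\setminus\{m\}$ and with $S\cup\{k\}$ gives

$$Y_m/\pi_m\ge\ell\,(1-2\pi(S)+\pi_m),\qquad Y_k/\pi_k\le\ell\,(1-2\pi(S)-\pi_k).$$

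By (14), $I_m-I_k\ge2\kappa^{-3}\ln T-K_0/\pi_0$.

Now consider a user with $z_{nm}>0$ for some $m\in S$. It has $\rho_{nm}=1$. Therefore, for all $k\notin S$,

$$q_{nk}/q_{nm}\le e^{-\lambda_n(I_m-I_k)}\le CT^{-2}.$$

It follows that $q_n(S)\ge z_n(S)-CT^{-2}$ for every user. Summing and using (1) and (12), we get $\dot Y(S)=\pi(S)-x(S)\le CT^{-2}$. For the empty set and the full set, $\dot Y(S)=0$.

The function $\Psi$ is Lipschitz, and almost everywhere its derivative equals that of a maximizing term. Since $\Psi(0)=0$, we have $\Psi\le C/T\le1$. Taking $S$ to be a singleton or its complement gives $|Y_m|\le1+\ell$. By (14), for large $T$,

$$\max_mI_m-\min_mI_m\le\frac{2+2\ell+K_0}{\pi_0}<B\ln T .$$

Thus $t_*=T$, and (13) proves the claim. ∎

## APPENDIX D
## PROOFS OF THEOREMS 3 AND 4

Put $v_m=\theta_mR_m$, $\Theta=\sum_mv_m$ and $y=x-\pi$. On vectors with zero sum, use the norm $\|y\|^2=\sum_my_m^2/\pi_m$. Then $c\|y\|^2\le G\le\|y\|^2$. For $m\ne k$, let

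$$\Gamma_{mk}=\frac1N\sum_np_{nm}p_{nk},\qquad\text{so that}\qquad H=\sum_{m\ne k}\Gamma_{mk}.$$

We call the setting of Theorem 4 the *unit case*.

*Step 1: One-slot estimates.* Assume $\min_mx_m\ge x_0$. Since $g_{nm}=\Theta-\Theta y_m/x_m$, Lemma 1 gives

$$\mathbf E_j\Delta y=-\delta A_jy+O(\delta H/N),\qquad (A_ju)_m=\Theta\sum_{k\ne m}\Gamma_{mk}\Big(\frac{u_m}{x_m}-\frac{u_k}{x_k}\Big). \tag{15}$$

If $x=\pi$ and $\Gamma_{mk}=\eta\pi_m\pi_k$, then $A_j=\Theta\eta\,\mathrm{Id}$ on zero-sum vectors.

Let $h'_{nm}=N\mathbf E_j[r_n^2\mid a_n=m]$, which is bounded and equals $h_{nm}$ in the unit case. Expanding the update gives

$$\mathbf E_j\Delta(p_{nm}p_{nk})=\delta p_{nm}p_{nk}\big[h_{nm}+h_{nk}-2p_n\cdot h_n-b(h'_{nm}+h'_{nk}-p_n\cdot h'_n)\big].$$

Hence $\mathbf E_j\Delta\Gamma_{mk}=\delta\beta_j\Gamma_{mk}$, where $\beta_j$ depends on $m$, $k$ and the past, and

$$\beta_j=-b\Theta+O(\|y\|+1/N)+O(b). \tag{16}$$

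The last term is absent in the unit case. As in (3), $\mathbf E_j(\Delta\Gamma_{mk})^2\le Cb\delta H/N$.

*Step 2: The initial phase.* The equation $\dot\phi=F(\phi,v/\phi)$, with coordinatewise division, is the linear equation $\dot\phi=v-\Theta\phi$. From the uniform start, its solution is

$$\phi(t)=\pi+e^{-\Theta t}(x(0)-\pi).$$

Its coordinates stay above $3x_0$. Gronwall's inequality gives $N^{-1}\sum_n|p_n(t)-\phi(t)|\le Ce^{CT}\bar\epsilon$ for $t\le T\wedge t_0$. Take $T=\ln\ln(1/b)$. By (10), this bound is $O_P(b^{1/4})$, so $t_0>T$ with probability tending to one.

Renumber the slots so that slot $0$ is the one at time $T$. Then $y_0\to0$ and $\Gamma_{mk}(0)\to\pi_m\pi_k$ in probability. If $\pi$ is not uniform, then also $\|y_0\|\ge b$ with probability tending to one. By (4), $\sup_{j\ge0}\|y_j\|\to0$ in probability.

*Step 3: The sorting phase.* Let $\eta_j=e^{-b\Theta\delta j}$, and fix a small $\epsilon>0$. We choose a final slot $j_*$, up to rounding, as follows:

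- For Theorem 3, take $\delta j_*=\gamma/b$, where $\gamma>0$ is small in terms of $\epsilon$.
- For Theorem 4, take $\eta_{j_*}=b/\ln(1/b)$.

In both cases $\delta j_*\le C\ln(1/b)/b$. By (7),

$$\delta j_*\sqrt{b/N}\to0,\qquad N\eta_{j_*}\to\infty. \tag{17}$$

Let $\nu$ be the first slot $j$ at which one of the following fails:

$$\|y_j\|\le\epsilon,\qquad \sum_{i<j}\delta\|y_i\|\le\epsilon^2,\qquad \max_{m\ne k}\Big|\frac{\Gamma_{mk}(j)}{\eta_j\pi_m\pi_k}-1\Big|\le\epsilon. \tag{18}$$

Before $\nu$, we have $H\le C\eta_j$ and $\|A_j-\Theta\eta_j\mathrm{Id}\|\le C\epsilon\eta_j$.

Let $\zeta_j=\Delta y-\mathbf E_j\Delta y$ for $j<\nu$, and let $\zeta_j=0$ afterwards. Decompose $y=y^\circ+\tilde y+d$, where

$$y^\circ_{j+1}=(\mathrm{Id}-\delta A_j)y_j^\circ,\quad y_0^\circ=y_0,\qquad\qquad \tilde y_{j+1}=(1-\delta\Theta\eta_j)\tilde y_j+\zeta_j,\quad\tilde y_0=0 .$$

For $j\le\nu$,

$$\|y_j^\circ\|=\|y_0\|\exp\big(-(1+O(\epsilon)+o(1))(1-\eta_j)/b\big). \tag{19}$$

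By (3), $\mathbf E\|\zeta_j\|^2\le Cb\delta\eta_j/N$. By (15), for $j<\nu$,

$$\|d_{j+1}\|\le(1-\delta\Theta\eta_j/2)\|d_j\|+C\delta\eta_j(\epsilon\|\tilde y_j\|+1/N).$$

Induction on $j$ therefore gives

$$\mathbf E\|\tilde y_j\|^2\le Cb/N,\qquad \mathbf E\big[\|d_j\|;\,j\le\nu\big]\le C\big(\epsilon\sqrt{b/N}+1/N\big). \tag{20}$$

We now show that $\Pr\{\nu\le j_*\}\to0$. The first condition in (18) is covered by Step 2.

For the second condition, (19) gives

$$\sum_{i<\nu\wedge j_*}\delta\|y_i^\circ\|\le\|y_0\|\,(C+\delta j_*e^{-c/b}),$$

which tends to zero in probability. By (17) and (20), the corresponding sums for $\tilde y$ and $d$ tend to zero in mean.

For the third condition, put $\Pi_j=\prod_{i<j}(1+\delta\beta_i)$. Up to $\nu\wedge j_*$, (16) gives

$$\ln(\Pi_j/\eta_j)=O(\epsilon^2)+O(\gamma)+o(1),$$

with no $O(\gamma)$ term in the unit case. This is at most $\epsilon/4$ in absolute value. The stopped process $\Gamma_{mk}(j)/\Pi_j$ is a martingale. The variances of its increments sum to at most

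$$\sum_{j<j_*}\frac{Cb\delta}{N\eta_j}\le\frac{C}{N\eta_{j_*}}\to0 .$$

By Doob's inequality, it stays uniformly within $o_P(1)$ of $\pi_m\pi_k$. Thus, with probability tending to one, none of the conditions fails by slot $j_*$.

*Step 4: Proof of Theorem 3.* By (19) and (20), $\|y_{j_*}\|=O_P(e^{-c/b}+\sqrt{b/N})$. Applying (4) at $j_*$ proves the theorem.

*Step 5: The Gaussian term.* From now on we consider the unit case. Step 3 holds for every small fixed $\epsilon$, so we may let $\epsilon\to0$ sufficiently slowly. Then

$$\|y^\circ_{j_*}\|=\|y_0\|e^{-(1+o(1))/b},\qquad d_{j_*}=o_P(\sqrt{b/N}). \tag{21}$$

Put $\Sigma=\operatorname{diag}\pi-\pi\pi^{\mathsf T}$. We claim that, for $j<\nu$,

$$\mathbf E_j[\zeta_j\zeta_j^{\mathsf T}]=\frac{b\delta\Theta\eta_j}{N}\big[\Sigma+O(\epsilon+\eta_j)+o(1)\big]. \tag{22}$$

The terms involving a single user satisfy

$$\mathbf E_j[\Delta p_n\Delta p_n^{\mathsf T}]=b\delta\Theta\big[\operatorname{diag}p_n-p_np_n^{\mathsf T}+O((\epsilon+1/N)H_n)\big].$$

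By (18), they give the main term of (22).

Given their selections, two distinct users both win with probability at most $C/N^2$, by the tail bound in Appendix A. Also $\sum_mp_{nm}|e_m-p_n|\le\sqrt2H_n$. Hence the terms involving two users contribute $O(b^2H^2/N^2)=O(b\delta\eta_j^2/N)$. The squared conditional mean has at most the same order. This proves (22).

We have $\tilde y_{j_*}=\sum_{j<j_*}k_j\zeta_j$, with deterministic coefficients

$$k_j=\prod_{j<i<j_*}(1-\delta\Theta\eta_i)=\exp\big(-(1+o(1))(\eta_{j+1}-\eta_{j_*})/b\big).$$

Since $\eta_j-\eta_{j+1}=(1+o(1))b\delta\Theta\eta_j$, on $\{\nu>j_*\}$ the conditional covariances sum to

$$\frac{1+o(1)}N\int_{\eta_{j_*}}^1e^{-(2+o(1))(\eta-\eta_{j_*})/b}\big[\Sigma+O(\eta)+o(1)\big]\,d\eta=\frac b{2N}\big[\Sigma+o(1)\big].$$

Each increment is $O(b/N)=o(\sqrt{b/N})$.

A martingale array whose increments vanish uniformly, and whose summed conditional covariances converge in probability to a constant matrix, converges to the centered Gaussian with that covariance [21, Corollary 3.1]. Therefore $\sqrt{2N/b}\,\tilde y_{j_*}\to\mathcal N(0,\Sigma)$.

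*Step 6: The remaining slots.* Put $r_0=\|y_{j_*}\|+\sqrt{b/N}$. By (7) and Step 5, $r_0=o_P(b)$. Condition on the past at $j_*$, on the event that $\nu>j_*$ and $r_0/b$ is below a small constant. Stop when $\|y_j-y_{j_*}\|$ first exceeds $r_0$.

Until then, (16) gives $\mathbf E_j\Delta H\le-\delta b\Theta H/2$. Hence

$$\mathbf E\sum\delta H\le C\eta_{j_*}/b\le C/\ln(1/b).$$

By (15), the expected total drift of $y$ is at most $Cr_0/\ln(1/b)$. By (3), its martingale part has second moment at most $Cr_0^2/\ln(1/b)$. Doob's inequality now shows that, with probability tending to one, the stopping time is never reached, and that the remaining displacement is $o_P(r_0)$. Consequently,

$$x^\infty-\pi=y^\circ_{j_*}+\tilde y_{j_*}+o_P\big(\|y^\circ_{j_*}\|+\sqrt{b/N}\big).$$

If $\limsup b\ln N<2$, then (21) makes $y^\circ_{j_*}$ negligible compared with $\sqrt{b/N}$. If $\liminf b\ln N>2$ and $\pi$ is not uniform, then $b\le\|y_0\|\le1$ with probability tending to one, and $y^\circ_{j_*}$ dominates. This proves the claims about $x^\infty$. The claims about $J$ follow from (6), which gives $1-J=(1+o_P(1))\|x^\infty-\pi\|^2$.

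Finally, consider a NE with $s_m$ users on channel $m$. Then $s_m\pi_k\le\pi_m(s_k+1)$ for all $m$ and $k$. Summing over $k$ gives $s_m-N\pi_m\le M\pi_m$, so $|x-\pi|=O(1/N)$. In both cases of the theorem, $N|x^\infty-\pi|\to\infty$ in probability. Hence the probability of a NE tends to zero. ∎
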